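# Deep scattering networks and the exact order of deformation stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the sensitivity of a wavelet convolutional network to deformations of its input grows with depth, when a deformation is measured by its Lipschitz norm. The best stability constant at depth $m$ lies between $c(m+1)$ and $C(m+1)$, with no logarithmic loss. This holds in every dimension, for every filter bank satisfying Mallat's standard assumptions, and for both modulus and ReLU activations. It settles the Lipschitz case left open by Nicola and Trapasso, and it identifies exactly which weighted sums of layer norms control deformations. The lower bound comes from a hierarchy of signals on which the errors of linearly many layers add coherently.

## 1. Introduction

The success of convolutional networks on images and sounds is often attributed to their insensitivity to small changes of the input. The standard mathematical model is Mallat's scattering network [12]. It alternates wavelet filters with a pointwise activation, and averages each hidden channel with a low-pass filter:
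$$u_0=f,\qquad u_k=|\psi_{\lambda_k}*u_{k-1}|,\qquad \text{output }\ \phi*u_k .$$
Write $U_kf$ for the hidden channels of layer $k$, and $S_mf$ for all outputs up to layer $m$. Two kinds of perturbation are of interest.

**(i) Additive noise.** The map $S_m$ is nonexpansive in $L^2$, so depth costs nothing.

**(ii) Deformations.** Let $L_\tau f(x)=f(x-\tau(x))$. Mallat [12, Theorem 2.12] proved
$$\|S_mL_\tau f-S_mf\|\le C\,K(\tau)\sum_{k\le m}\|U_kf\|\le C(m+1)K(\tau)\|f\|. \tag{1.1}$$
The quantity $K(\tau)$ contains $\|\tau\|_\infty$, the gradient $\|\nabla\tau\|_\infty$ multiplied by a logarithm, and the Hessian of $\tau$.

It is natural to ask whether first derivatives of $\tau$ suffice, and what depth then costs. Nicola and Trapasso [13] replaced the Hessian by a Hölder seminorm of $\nabla\tau$, and showed that stability fails below Lipschitz regularity. They left the Lipschitz case open. For it, they proposed the depth-free estimate [13, (1.6)]
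$$\|S_\infty L_\tau f-S_\infty f\|\le C\big(\|\tau\|_\infty+\|\nabla\tau\|_\infty\big)\|f\|. \tag{1.2}$$

A linear analogue shows what is at stake. If each of $m$ orthogonal matrices is perturbed by $\varepsilon$, their product moves by $m\varepsilon$ when the errors are aligned, and by $\sqrt m\,\varepsilon$ when they are orthogonal. Alignment is easy to arrange for matrices. In a scattering network, however, hidden channels are nonnegative and different paths never recombine. If a fraction $\delta$ of the alignment is lost at each layer, only about $1/\delta$ layers cooperate. To reach exactly linear growth, we must repair these losses at a bounded average cost per layer.

Several earlier works address related questions. Bietti and Mairal [2] prove an upper bound linear in depth for convolutional kernel networks. Wiatowski and Bölcskei [15] obtain depth-free bounds for band-limited inputs, with constants that grow with the bandwidth. Führ and Getter [8] show that the sum in (1.1) can diverge as $m\to\infty$ on a dense set of signals. Recent papers treat wave-packet filters [9] and a randomized dyadic architecture [7]. We know of no published lower bound for wavelet scattering that grows with depth.

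In outline, we show that the Lipschitz norm of $\tau$ suffices, and that the price is exactly the factor $m$. The upper bound is a short argument with a Calderón commutator. The lower bound is the main result. We first prove it in a finite binary model, where rare and expensive corrections repair the losses of frequent and cheap operations. We then place that model inside an arbitrary wavelet network by separating scales.

## 2. Problem formulation and main results

### 2.1. Notations

The symbol $\|\cdot\|$ denotes an $L^2$ or $\ell^2$ norm. For a family of functions it is the root of the sum of their squared norms. We put
$$\|\tau\|_{\rm Lip}=\|\tau\|_\infty+\|\nabla\tau\|_\infty .$$
The constants $c,C>0$ may change from line to line. They are absolute in Section 3. Elsewhere they depend only on the dimension, the filters and the activation.

### 2.2. Formulation and main results

Let $G$ be a finite subgroup of $O(d)$, and put $\psi_{j,g}(x)=2^{jd}\psi(2^jg^{-1}x)$ for $j\in\mathbb Z$, $g\in G$. As in [12], the filters $\psi,\phi$ are twice differentiable, their derivatives of order at most two are $O((1+|x|)^{-d-2})$, and
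$$\sum_{j\in\mathbb Z,\,g}|\hat\psi_{j,g}(\omega)|^2=1,\qquad |\hat\phi(\omega)|^2=\sum_{j\le0,\,g}|\hat\psi_{j,g}(\omega)|^2\qquad(\omega\ne0). \tag{2.1}$$
In particular, $\hat\psi(0)=0$ and $|\hat\phi(0)|=1$.

An *activation* is a map $\rho:\mathbb C\to[0,\infty)^\nu$ such that
$$\rho(tz)=t\rho(z)\ \ (t\ge0),\qquad |\rho(z)|=|z|,\qquad |\rho(z)-\rho(z')|\le|z-z'|.$$
Examples are the modulus and the ReLU activation $\rho(a+ib)=(a_+,(-a)_+,b_+,(-b)_+)$.

A *channel* $\lambda=(j,g,i)$ acts by $U[\lambda]f=\rho_i(\psi_{j,g}*f)$. A *path* $p=(\lambda_1,\dots,\lambda_k)$ has length $|p|=k$ and acts by $U[p]=U[\lambda_k]\cdots U[\lambda_1]$. Using paths whose scales all satisfy $j\ge1$, set
$$S[p]f=\phi*U[p]f,\qquad U_kf=(U[p]f)_{|p|=k},\qquad S_mf=(S[p]f)_{|p|\le m}.$$
By (2.1), the layer map $u\mapsto(\phi*u,U_1u)$ preserves norms and is nonexpansive. Hence $S_m$ is nonexpansive and $\|U_kf\|$ is nonincreasing in $k$. We have normalized the averaging scale to one. For scale $2^J$, a dilation replaces $\|\tau\|_\infty$ by $2^{-J}\|\tau\|_\infty$.

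The stability constant at depth $m$ is
$$\mathcal L_m=\sup\left\{\frac{\|S_mL_\tau f-S_mf\|}{\|\tau\|_{\rm Lip}}:\ \|f\|=1,\ \ 0<\|\tau\|_{\rm Lip}<\infty,\ \ \|\nabla\tau\|_\infty\le\tfrac12\right\}.$$

**Theorem 2.1.** *For every $d\ge1$, every filter bank as above and every activation, there are $c,C>0$ such that*
$$c(m+1)\le\mathcal L_m\le C(m+1)\qquad\text{for all }m\ge0 .$$
*Moreover, for $0\le m\le\infty$, $f\in L^2(\mathbb R^d)$ and bounded $\tau$ with $\|\nabla\tau\|_\infty\le\frac12$,*
$$\|S_mL_\tau f-S_mf\|\le C\|\tau\|_{\rm Lip}\sum_{k\le m}\|U_kf\|. \tag{2.2}$$

The proof is given in Section 4.

### 2.3. Implications for convolutional models

No choice of wavelet removes the linear growth, and neither does exchanging the modulus for ReLU. The signals that produce it are nonnegative step functions on the unit cube. By mollification, $\mathcal L_m$ is unchanged if only smooth $\tau$ are allowed.

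The theorem concerns a worst-case Lipschitz constant. The extremal signals have widely separated scales, and the extremal deformations are very small. We do not claim a matching lower bound for a prescribed bandwidth or a prescribed deformation size.

## 3. The order of deformation stability: a binary model

We begin with a version of Haar scattering [5]. Signals are functions of $D$ binary *digits* $y_1,\dots,y_D$, ordered from fine to coarse. After $k$ steps, a signal $u=u_0$ has become an array $u_k(\ell,x)$, with a *label* $\ell\in\{0,1\}^k$ and a *position* $x\in\{0,1\}^{D-k}$. Step $k$ is
$$\begin{aligned}u_k(\ell0,x)&=\cos\vartheta\;u_{k-1}(\ell,0x)+\sin\vartheta\;u_{k-1}(\ell,1x),\\ u_k(\ell1,x)&=\sigma_k(\ell,x)\big(\sin\vartheta\;u_{k-1}(\ell,0x)-\cos\vartheta\;u_{k-1}(\ell,1x)\big),\end{aligned} \tag{3.1}$$
with signs $\sigma_k(\ell,x)=\pm1$. Each step is orthogonal. When all $u_k$ are nonnegative, the signs act as absolute values.

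Some digits are *marked*. They lie in $[2,D-2]$, at mutual distance at least four. We take $\vartheta=\pi/4+\theta$ if $k$ is marked and $x$ begins with $0$, and $\vartheta=\pi/4$ otherwise. The resulting arrays are denoted $u_k^\theta$, and $u_k$ means $u_k^0$. Let $|\ell|$ be the number of ones in $\ell$. It will correspond to depth.

**Theorem 3.1.** *There are absolute constants $c>0$ and integers $B,K\ge2$ with the following property. For each $n=B^r$ there exist $D$, a set of $n$ marked digits, a system of signs, and a unit vector $F$ such that $F_k>0$ everywhere for all $k$, and*
$$\Big\|\mathbf 1_{\{|\ell|\le Kn\}}\ \partial_\theta F_D^\theta\big|_{\theta=0}\Big\|\ge cn .$$

### 3.1. Proofs of the results for the binary model

We construct $F$ together with a vector $e$ against which the derivative is tested. There are five steps.

1. We find a four-digit configuration whose contribution to the derivative has a free sign. Copies of it can be concatenated as long as $|e|$ stays close to $F$.
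2. We cancel the discrepancy between $|e|^2$ and $F^2$ using two auxiliary signals.
3. We merge the three signals into one.
4. We iterate these operations with summable overhead.
5. We choose the free signs.

#### Step 1. Pairs and switches

Let $\delta_0,\delta_1$ be the standard basis on one digit, and let $h_\pm=(\delta_0\pm\delta_1)/\sqrt2$. At $\theta=0$, a step with sign $+$ exchanges $\delta_0\leftrightarrow h_+$ and $\delta_1\leftrightarrow h_-$. A step with sign $(-1)^s$ sends $\delta_s$ to $h_+$ and $h_+$ to $\delta_0$. For any signs and any fixed $x$, the first $k$ steps form an orthogonal matrix with entries $\pm2^{-k/2}$.

A *pair* $P=(F,e)$ consists of a real function $F$, a function $e$ with values in a finite-dimensional Euclidean space, and a common system of signs, such that
$$F_k\ge0\quad(0\le k\le D),\qquad |e_D|=F_D .$$
Every $F\ge0$ gives a *trivial* pair $(F,F)$. The *mass* of a pair is $\|F\|^2=\|e\|^2$. Its defect and cost are
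$$\operatorname{def}P=\big\|F^2-|e|^2\big\|_1,\qquad \operatorname{cost}P=\sum_\ell|\ell|F_D(\ell)^2\le D\|F\|^2 .$$

On four digits, with the second marked and tensor products written by juxtaposition, put
$$F^*=\tfrac1{\sqrt2}\big(\delta_0\delta_0h_+\delta_0+\delta_0\delta_0\delta_0\delta_1\big),\qquad e^*=F^*+\tfrac1{2\sqrt2}\big(h_-\delta_1h_-\delta_0-h_-\delta_0h_-\delta_1\big).$$
Use sign $+$ in the first three steps. Then $F_3^*$ and $e_3^*$ agree except at the labels $101$ and $111$, where they equal $\frac14\delta_1$ and $\pm\frac14\delta_0$. Choosing the last signs so that $F_4^*\ge0$ therefore gives a pair $P^*$ of mass one.

A *switch* of a pair is a triple $(k,\ell,x)$, with $k+2$ marked, $\ell\in\{0,1\}^k$ and $x\in\{0,1\}^{D-k-4}$, such that
$$F_k(\ell,\cdot\,x)=aF^*,\qquad e_k(\ell,\cdot\,x)=e^*\xi$$
for a scalar $a\ge0$ and a vector $\xi$, and such that the next three steps have sign $+$ on this slice. Define
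$$\operatorname{gain}P=\sum_{\text{switches}}a|\xi| .$$
Thus $\operatorname{gain}P^*=1$. Mass, defect, cost and gain all scale quadratically. We use two operations on pairs.

*Tensor product.* For pairs $P,P'$ of mass one, put $P\otimes P'=(F\otimes F',e\otimes e')$, with the digits of $P$ first. Each factor keeps its signs and marks. Costs add and defects are subadditive. Counting the switches of each factor gives
$$\operatorname{gain}(P\otimes P')\ge\langle F',|e'|\rangle\operatorname{gain}P+\operatorname{gain}P',\qquad \langle F',|e'|\rangle\ge1-\operatorname{def}P'. \tag{3.2}$$

*Grafting.* Place a set $Y$ of new, unmarked digits before the old ones. Suppose that a function $F$ and signs on $Y$ satisfy $F_k\ge0$ for $k\le|Y|$. To each label $\ell$ on $Y$, attach a pair $P_\ell=(F_{|Y|}(\ell,\cdot),e_\ell)$, and use its signs after that label. Define $e$ by $e_{|Y|}(\ell,\cdot)=e_\ell$, inverting the first $|Y|$ steps. This gives a pair $P$ with
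$$\operatorname{gain}P\ge\sum_\ell\operatorname{gain}P_\ell,\qquad \operatorname{cost}P\le|Y|\,\|F\|^2+\sum_\ell\operatorname{cost}P_\ell . \tag{3.3}$$
If the $e_\ell$ take values in mutually orthogonal subspaces, then
$$|e(y,x)|^2=2^{-|Y|}\sum_\ell|e_\ell(x)|^2 . \tag{3.4}$$

#### Step 2. Exact repair

**Lemma 3.2.** *There is an absolute integer $K_0$ with the following property. If $f:\{0,1\}^D\to\mathbb R$ has sum zero, there are a set $Y$ of at most $K_0D$ new digits and two pairs $(F^{(p)},e^{(p)})$, of total mass at most $K_0\|f\|_1$, such that*
$$\sum_{p=1}^2\big(F^{(p)}(y,x)^2-|e^{(p)}(y,x)|^2\big)=2^{-|Y|}f(x).$$

*Proof.* Assume $f\ne0$, and take orthonormal vectors $\xi_x$. For $p\in\{0,1\}^D$, set
$$F^{(p)}=\sqrt{f_+(p)}\,\delta_p,\qquad e^{(p)}(x)=\sqrt{f_+(p)f_-(x)/\|f_-\|_1}\;\xi_x .$$
Choose signs that keep $F^{(p)}$ nonnegative. Both final arrays have squared modulus $2^{-D}f_+(p)$, so these are pairs. The $F^{(p)}$ have disjoint supports, and the *discrepancy* $\sum_p((F^{(p)})^2-|e^{(p)}|^2)$ equals $f$. It remains to reduce the number of pairs.

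Suppose that we have at most $2^{2R}$ pairs whose $F^{(p)}$ have disjoint supports. Put $q=2^{12}$. Choose words $c_p\in\{1,\dots,q\}^R$, any two of which agree in fewer than $R/4$ places. The Gilbert–Varshamov greedy choice works, since each word excludes at most $2^Rq^{3R/4}=2^{-2R}q^R$ words.

Introduce $qR$ digits $(i,c)$, and let $N_p=\{(i,c_p(i)):1\le i\le R\}$. For $s\in\{0,1\}^R$, let $g_{p,s}$ have the factor $\delta_{s_i}$ at $(i,c_p(i))$ and $h_+$ at all other new digits. Define
$$\widetilde F^{(s)}=2^{-R/2}\sum_pg_{p,s}\otimes F^{(p)},$$
and use sign $(-1)^{s_i}$ at each digit $(i,c)$. The function stays nonnegative through these steps. Its value at a label $\ell$, viewed as a set of digits, is
$$2^{-R}\sum_{p:\,\ell\subset N_p}F^{(p)} .$$
If $|\ell|\ge R/4$, this sum has at most one term, and we graft the corresponding pair multiplied by $2^{-R}$. At all other labels we graft trivial pairs. We use orthogonal subspaces for different labels.

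Let $\eta_R=\mathbb P(\mathrm{Bin}(R,\frac12)<R/4)\le e^{-R/8}$. Disjointness of supports and (3.4) give
$$\sum_s(\widetilde F^{(s)})^2=2^{-qR}\sum_p(F^{(p)})^2,\qquad \sum_s|\tilde e^{(s)}|^2=2^{-qR}\sum_p\Big((1-\eta_R)|e^{(p)}|^2+\eta_R(F^{(p)})^2\Big).$$
Thus total mass is preserved, and the discrepancy is multiplied by exactly $(1-\eta_R)2^{-qR}$. The $2^R$ new functions again have disjoint supports, because the old digits determine $p$ and the new digits then determine $s$.

Start with the least power of two $R\ge\max(1,D/2)$, and repeat with $R/2,\dots,1$. This leaves two pairs and adds at most $2qD$ digits. The product of the factors $1-\eta_R$ is bounded below by an absolute constant, so a bounded rescaling completes the proof. ∎

#### Step 3. Merging three pairs

We superpose $M$ copies of the given family, and place the $e$-part of each copy on top of the $F$-part of the preceding one. Only the two ends are then mismatched. A similar shift is used in coherent state exchange [11].

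**Lemma 3.3.** *Let $P^{(1)},P^{(2)},P^{(3)}$ be pairs on $D$ digits, of total mass one, such that*
$$\sum_p(F^{(p)})^2=\sum_p|e^{(p)}|^2=:\mu\quad\text{pointwise.}$$
*For every integer $M\ge2$ there is a pair $P$ of mass one, on at most $D+CM^2$ digits, with*
$$\operatorname{def}P\le\frac CM,\qquad \operatorname{cost}P\le\sum_p\operatorname{cost}P^{(p)}+\frac{CD}M+CM^2,\qquad \operatorname{gain}P\ge\Big(1-\frac CM\Big)\sum_p\operatorname{gain}P^{(p)} .$$

*Proof.* Put $R=4M$, so that $2^{-R/2}\le M^{-2}$. The new digits, from fine to coarse, are groups $M,M-1,\dots,1$, followed by a single digit $z$. Group $i$ consists of three blocks $A_{i,1},A_{i,2},A_{i,3}$ of $R$ digits, followed by a block $T_i$ of $4R$ digits. Let $Z_i$ be the union of the groups with index less than $i$, and let $H_i=T_i\cup Z_i$.

For a set $Z$ of group digits, let $[Z]$ be the unit vector with factor $\delta_0$ on $Z$ and $h_+$ on the other group digits. On the digit $z$, the index of $\delta_i$ is read modulo two. With $\bar F=\sum_pF^{(p)}$, define
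$$\begin{aligned}F={}&M^{-1/2}\sum_{i,p}\big([A_{i,p}\cup H_i]-2^{-R/2}[H_i]\big)\otimes\delta_i\otimes F^{(p)}\\&+2^{1-R/2}\Big([\emptyset]+\sum_i\big([H_i]-2^{-2R}[Z_i]\big)\Big)\otimes h_+\otimes\bar F .\end{aligned} \tag{3.5}$$

*Positivity.* Pointwise, $M^{-1/2}\delta_i\le h_+$ and $[Z_{i+1}]\le2^{3R/2}[H_i]$. So the positive term with $[H_i]$ in the second line dominates the sum of the negative terms with $[H_i]$ and $[Z_{i+1}]$. The term with $[\emptyset]$ dominates the one with $[Z_1]$. Hence $F\ge0$.

Use sign $+$ on all group digits for now. At a zero label, $F_k$ is a positive multiple of a sum of values of $F$, so it is nonnegative.

Consider a nonzero label. Each difference in (3.5) belongs to one block, $A_{i,p}$ or $T_i$. It has mean zero on that block and is constant on all earlier blocks. Therefore only the difference belonging to the block that contains the first $1$ contributes, and only through its positive term. Thus $F_k\ge0$ throughout the group digits.

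The same observation shows that the differences and the term with $[\emptyset]$ are mutually orthogonal. The first line of (3.5) has mass $1-2^{-R}$. The second has mass between $4\cdot2^{-R}$ and $CM2^{-R}$. Hence $1\le\|F\|^2\le1+C/M$.

*Grafting.* Say that a label on the group digits has *type* $(i,p)$ if its first $1$ lies in $A_{i,p}$ and it vanishes on the other two blocks $A_{i,p'}$. The value at such a label is
$$\alpha_i\,\delta_i\otimes F^{(p)},\qquad \alpha_i=M^{-1/2}2^{-(5R+|Z_i|)/2}.$$
Let $\ell'$ be the part of the label outside $Z_i$. Since $(\delta_i,\delta_{i-1})$ is a pair on one digit, we may graft
$$\big(\alpha_i\,\delta_i\otimes F^{(p)},\ \ \alpha_i\,\delta_{i-1}\otimes e^{(p)}\otimes\xi_{\ell'}\big),$$
where the vectors $\xi_{\ell'}$ are orthonormal over all types and all $\ell'$. At the remaining labels, graft trivial pairs in further orthogonal directions.

The function $e$ now does not depend on the part of the label in $Z_i$. After the prefix $\ell'$, the function $F$ vanishes where $z\equiv i-1$. We may therefore change the signs there freely.

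Given a point $a(\ell',x)\in\{0,1\}^{Z_i}$, use sign $(-1)^{a_j}$ at digit $j\in Z_i$, after the prefix $\ell'$ and at $z\equiv i-1$. Inverting these steps concentrates this component of $e$ at $a(\ell',x)$. Inverting the earlier steps spreads its squared modulus uniformly over the earlier digits. Its total squared modulus over $x$ is $M^{-1}2^{-5R}|e^{(p)}(x)|^2$.

*Choice of the points.* Put $u_{i,p}=[A_{i,p}\cup H_i]\otimes\delta_i$. For $i\ge2$ and $\mu(x)>0$, consider the probability distribution
$$\sum_{p'}\frac{F^{(p')}(x)^2}{\mu(x)}\;u_{i-1,p'}^2 .$$
It is uniform on the groups of index at least $i$, and it has $z\equiv i-1$. Its marginal on $Z_i$ has at most $2^{3R}$ atoms. Let $a(\ell',x)$ depend on the $2^{4R}$ values of the label on $T_i$ in such a way that its distribution is within $2^{-R}$ of that marginal in $\ell^1$. In the other cases choose $a$ arbitrarily.

Different $\ell'$ contribute orthogonally to $e$, and there are $(2^R-1)2^{4R}$ of each type. Summing over $p$ and using $\sum_p|e^{(p)}|^2=\mu$, we obtain
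$$\Big\||e|^2-M^{-1}\sum_{i,p}u_{i,p}^2\otimes(F^{(p)})^2\Big\|_1\le\frac2M+CM2^{-R}. \tag{3.6}$$
The term $2/M$ accounts for $i=1$ in $e$ and for $i=M$ in the sum.

*Estimates.* By (3.5), $F$ is within $CM2^{-R/2}$ of $M^{-1/2}\sum u_{i,p}\otimes F^{(p)}$ in $\ell^2$. Distinct $u_{i,p}$ are nonnegative and have inner product at most $2^{-R/2}$. Thus $F^2$ is within $CM2^{-R/2}\le C/M$ in $\ell^1$ of the sum in (3.6). This bounds the defect.

There are $28M^2+1$ new digits. Each $P^{(p)}$ is grafted with total squared weight $1-2^{-R}$, and the trivial pairs have total mass at most $C/M$. The bounds on cost and gain follow from (3.3) after dividing the pair by $\|F\|$. ∎

#### Step 4. Iteration

Let $P=(F,e)$ have mass one, $D$ digits and defect $\delta$. Apply Lemma 3.2 to $f=|e|^2-F^2$. Extend $P$ to the new digits by factors $(h_+,h_+)$. This preserves its cost and does not reduce its gain.

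The three pairs have zero total discrepancy, and their total mass lies in $[1,1+K_0\delta]$. Normalize them and apply Lemma 3.3. With $K_1=K_0+1$, the resulting pair $\mathcal R_MP$ has at most $K_1D+CM^2$ digits, defect at most $C/M$, and
$$\operatorname{cost}\mathcal R_MP\le\operatorname{cost}P+C\Big(\delta+\frac1M\Big)D+CM^2,\qquad \operatorname{gain}\mathcal R_MP\ge\frac{1-C/M}{1+K_0\delta}\operatorname{gain}P .$$

Set $B=8K_1^2$ and $M_r=M_0(2K_1)^r$. Define
$$P_0=\mathcal R_{M_0}P^*,\qquad P_{r+1}=\mathcal R_{M_{r+1}}\big(P_r^{\otimes B}\big).$$
The pair $P_r$ has $B^r$ marked digits, and $P_r^{\otimes B}$ has defect at most $CB/M_r$. Let $d_r,c_r,g_r$ be the number of digits, the cost and the gain of $P_r$, each divided by $B^r$. Using (3.2),
$$d_{r+1}\le K_1d_r+CM_0^22^{-r},\qquad c_{r+1}\le c_r+\frac{CBd_r}{M_r}+CM_0^22^{-r},\qquad g_{r+1}\ge\Big(1-\frac{CB}{M_r}\Big)g_r .$$

Fix an integer $M_0$ so large that $g_0>0$ and $CB/M_0\le\frac14$. Then $g_r\ge g_0/2$. Also $d_r=O(K_1^r)$, so $d_r/M_r=O(2^{-r})$ and $c_r$ is bounded. For every $n=B^r$ we have thus obtained a pair of mass one, with $n$ marked digits, such that
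$$\operatorname{cost}P_r\le Cn,\qquad \operatorname{gain}P_r\ge cn . \tag{3.7}$$

#### Step 5. Proof of Theorem 3.1

Write $P_r=(F,e)$ and $\dot F=\partial_\theta F_D^\theta|_{\theta=0}$. Let $\Gamma_k$ act on digit $k$ by $\delta_0\mapsto-\delta_1$, $\delta_1\mapsto\delta_0$, and multiply by the indicator of $y_{k+1}=0$. Differentiating (3.1) shows that, for every real function $v$,
$$\langle\dot F,v_D\rangle=\sum_{k\text{ marked}}\langle\Gamma_kF_{k-1},v_{k-1}\rangle . \tag{3.8}$$
In particular, $\|\dot F\|\le n$.

In the pair $P^*$, reverse the sign of step 1 where $y_2=1$, and the sign of step 3 where $y_4=0$. This leaves every $F_k^*$ unchanged. In $e^*$, it negates the term $\frac1{2\sqrt2}h_-\delta_1h_-\delta_0$ after steps 1 and 2, restores it at step 3, and changes nothing else. That term contributes
$$\Big\langle\Gamma_2F_1^*,\ \tfrac1{2\sqrt2}\delta_1\delta_1h_-\delta_0\Big\rangle=-2^{-7/2}$$
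to (3.8), and the reversal changes the sign of this contribution.

The same reversal can be made independently at each switch of $P_r$. Indeed, distinct switches use disjoint slices or disjoint sets of steps. The arrays $F_k$ and $e_D$ do not change.

As in Gaussian rounding [10], let $v=\langle\gamma,e\rangle$, where $\gamma$ is a standard Gaussian vector. The right side of (3.8) is a term independent of the reversals, plus $2^{-7/2}\sum\pm a\langle\gamma,\xi\rangle$ with freely chosen signs. Hence some choice gives
$$2^{-7/2}\sum_{\text{switches}}a|\langle\gamma,\xi\rangle|\le|\langle\dot F,v_D\rangle|\le\Lambda\|v_D\|+n\|\mathbf 1_{\{|\ell|>Kn\}}v_D\|.$$
Here $\Lambda$ is the maximum of $\|\mathbf 1_{\{|\ell|\le Kn\}}\dot F\|$ over all choices of reversals.

Take expectations. Since $\mathbb Ev_D^2=F_D^2$, Markov's inequality and (3.7) give
$$cn\le\Lambda+n\sqrt{C/K}.$$
For a large absolute $K$, this yields $\Lambda\ge cn/2$. Fix signs attaining $\Lambda$.

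It remains to make the positivity strict. With these signs, define $u$ by $u_D(\ell)=t^{|\ell|}$. As $t\downarrow0$,
$$u_k(\ell,x)=t^{|\ell|}\big(2^{-(D-k)/2}+O(t)\big),$$
so all $u_k$ are positive for small $t$. Replace $F$ by the normalization of $F+\eta u$. The derivative is linear in $F$, so the lower bound persists for small $\eta>0$, with a smaller constant. ∎

## 4. The order of deformation stability: the general case

### 4.1. The commutator and the upper bound

We use the $T(1)$ theorem for square functions of Christ and Journé [6], in its dyadic form. Let operators $\Theta_j$, $j\in\mathbb Z$, have kernels that are Lipschitz in $y$ and satisfy
$$|\theta_j(x,y)|+2^{-j}|\nabla_y\theta_j(x,y)|\le A\,2^{jd}(1+2^j|x-y|)^{-d-1}.$$
Suppose that $\sum_{2^{-j}\le\operatorname{side}(Q)}\int_Q|\Theta_j1|^2\le A^2|Q|$ for every cube $Q$. Then $\sum_j\|\Theta_jf\|^2\le CA^2\|f\|^2$.

Put $Wf=(\psi_{j,g}*f)_{j\in\mathbb Z,g\in G}$.

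**Proposition 4.1.** *If $\tau$ is Lipschitz, possibly unbounded, and $\|\nabla\tau\|_\infty\le\frac12$, then*
$$\|WL_\tau f-L_\tau Wf\|\le C\|\nabla\tau\|_\infty\|f\|.$$

*Proof.* We first prove an infinitesimal estimate of Calderón type [3]. For a Lipschitz field $v$ and $f\in C_c^\infty$, integration by parts gives
$$\psi_{j,g}*(v\cdot\nabla f)-v\cdot\nabla(\psi_{j,g}*f)=\Theta_{j,g}f-\psi_{j,g}*(f\operatorname{div}v),$$
where $\Theta_{j,g}$ has kernel $\nabla\psi_{j,g}(x-y)\cdot(v(y)-v(x))$. The kernel bounds hold with $A=C\|\nabla v\|_\infty$, and $\Theta_{j,g}1=\psi_{j,g}*\operatorname{div}v$.

For the condition on a cube $Q$, split $\operatorname{div}v$ into its parts inside and outside $2Q$. The first part is controlled by (2.1). The second contributes at most $C\|\nabla v\|_\infty(2^j\operatorname{side}(Q))^{-2}$ pointwise on $Q$. The $T(1)$ theorem and (2.1) therefore give
$$\|[W,v\cdot\nabla]f\|\le C\|\nabla v\|_\infty\|f\|. \tag{4.1}$$

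We now integrate this local bound along a path of diffeomorphisms. This device is standard in shape analysis [16]; see [4] for lengths of paths in the bi-Lipschitz group. For smooth $\tau$, put $L_t=L_{t\tau}$ and $v_t=\tau\circ(\mathrm{id}-t\tau)^{-1}$. Then $\|\nabla v_t\|_\infty\le2\|\nabla\tau\|_\infty$, the operators $L_t^{\pm1}$ are uniformly bounded, and
$$L_1WL_1^{-1}f-Wf=\int_0^1L_t[W,v_t\cdot\nabla]L_t^{-1}f\,dt .$$
Apply (4.1) and Minkowski's inequality, extend to $f\in L^2$ by density, and replace $f$ by $L_1f$. The general case follows by mollifying $\tau$, since the operators $L_\tau$ then converge strongly. ∎

*Proof of (2.2).* If $\|\tau\|_\infty\le1$, a change of variables shows that $u\mapsto\phi*L_\tau u-\phi*u$ has a kernel bounded by $C\|\tau\|_{\rm Lip}(1+|x-y|)^{-d-2}$. Its norm is thus at most $C\|\tau\|_{\rm Lip}$. This is trivially true also when $\|\tau\|_\infty>1$. Since $\rho$ is nonexpansive and commutes with $L_\tau$, Proposition 4.1 gives
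$$\big\|(\phi*L_\tau u,\ U_1L_\tau u)-(\phi*u,\ L_\tau U_1u)\big\|\le C\|\tau\|_{\rm Lip}\|u\|. \tag{4.2}$$

As in [12], let $X_k$ be the output of the network when $L_\tau$ is applied to the hidden channels of layer $k$ instead of the input. Then $X_0=S_mL_\tau f$ and $X_{m+1}=S_mf$. By (4.2) and nonexpansiveness of the later layers,
$$\|X_k-X_{k+1}\|\le C\|\tau\|_{\rm Lip}\|U_kf\|.$$
Sum over $k$. The case $m=\infty$ follows by monotone convergence. ∎

### 4.2. Periodic signals and separation of scales

In this subsection, periodic functions depend only on $x_1$, and their norms are root mean squares. Paths $q$, and the layers $U_k$ of a periodic function, may use all scales $j\in\mathbb Z$. Put $\bar Su(q)=\operatorname{mean}(U[q]u)$. By (2.1),
$$\|u\|^2=\sum_{|q|<k}|\bar Su(q)|^2+\|U_ku\|^2 . \tag{4.3}$$

Exponential decay of scattering energy on the line was proved by Waldspurger [14], under additional conditions on $\psi$. We need a periodic version without those conditions.

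**Lemma 4.2.** *For every periodic step function $u$, the norms $\|U_ku\|$ decay exponentially in $k$.*

*Proof.* Define
$$\mathcal E(u)=\int_{\mathbb R}\|u(\cdot+z)-u\|^2|z|^{-5/4}\,dz=c_0\sum_\omega|\omega|^{1/4}|\hat u(\omega)|^2 .$$
This is finite for step functions. For $v=\psi_{j,g}*u$, let $R_v(z)=\sum_\omega|\hat v(\omega)|^2\cos\omega z$. Since $\rho$ is nonnegative, norm-preserving and nonexpansive, every $\chi\in[0,1]$ satisfies
$$\|\rho(v)(\cdot+z)-\rho(v)\|^2\le\min\{2\|v\|^2,\ 2\|v\|^2-2R_v(z)\}\le\|v(\cdot+z)-v\|^2+2\chi R_v(z).$$

Take $\chi=\kappa|2^jz|^{7/4}e^{-r|2^jz|}$, where $r>0$ and $\kappa=\kappa(r)>0$ ensures $\chi\le1$. Integrating and summing gives
$$\sum_\lambda\mathcal E(U[\lambda]u)\le\mathcal E(u)+2\sqrt\pi\,\kappa\sum_{\omega\ne0}|\omega|^{1/4}|\hat u(\omega)|^2M_r(\omega),$$
where, with $\omega_j=2^{-j}\omega$ and $\Xi(t)=\sum_g|\hat\psi(tg^{-1}e_1)|^2$,
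$$M_r(\omega)=\sum_j|\omega_j|^{-1/4}\,\Xi(\omega_j)\operatorname{Re}(r+i\omega_j)^{-3/2}.$$

We have $M_r(2\omega)=M_r(\omega)$ and $\Xi(t)\le C\min(t^2,1)$. As $r\downarrow0$, the function $M_r$ therefore converges uniformly on $1\le|\omega|\le2$ to
$$-2^{-1/2}\sum_j|\omega_j|^{-7/4}\Xi(\omega_j).$$
This limit is continuous, and it is strictly negative by (2.1). Fixing a small $r$ gives $\sum_\lambda\mathcal E(U[\lambda]u)\le(1-c)\mathcal E(u)$ with $0<c<1$.

Finally, for a fixed period, $\|U_1u\|^2=\|u-\operatorname{mean}u\|^2$ is bounded by a constant times $\mathcal E(u)$. Iteration proves the lemma. ∎

Let $w_{t,\beta}$ be the two-valued function of period $t$, mean zero and norm one that is positive on $[0,\beta t)$ and negative on $[\beta t,t)$. Put
$$b_{t,\beta}=\bar Sw_{t,\beta},\qquad b=b_{1,1/2}.$$
By Lemma 4.2 and (4.3), these are nonnegative unit vectors that vanish at the empty path. Moreover,
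$$\bar m:=\sum_q|q|\,b(q)^2<\infty .$$

**Lemma 4.3.** *If $|t-1|+|\beta-\frac12|\le\varepsilon$ and $\varepsilon$ is small, then $\langle b_{t,\beta},b\rangle\ge1-C\varepsilon^2$.*

*Proof.* Let $w=w_{1,1/2}$. There is a piecewise linear deformation in $x_1$, with $\tau(0)=0$ and $\|\nabla\tau\|_\infty\le C\varepsilon$, that maps functions of period one to functions of period $t$ and satisfies
$$L_\tau w=2\beta-1+2\sqrt{\beta(1-\beta)}\,w_{t,\beta}.$$

Let $u$ be bounded and of period one. Apply Proposition 4.1 to $u\mathbf 1_{[-N,N]^d}$. For each fixed $(j,g)$, the effect of the cutoff on the commutator tends to zero uniformly on $[-N/4,N/4]^d$, because $\psi\in L^1$. Dividing by the volume and letting $N\to\infty$ gives
$$\|WL_\tau u-L_\tau Wu\|\le C\varepsilon\|u\|$$
in the periodic norms. Also, $|\operatorname{mean}L_\tau u-\operatorname{mean}u|\le C\varepsilon\|u\|$.

The telescoping argument for (2.2) now applies, with the mean in place of $\phi*$. By Lemma 4.2,
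$$\|\bar SL_\tau w-b\|\le C\varepsilon\sum_k\|U_kw\|\le C\varepsilon .$$
Hence $\|b_{t,\beta}-b\|\le C\varepsilon$. Both are unit vectors, so the claim follows. ∎

The next lemma is an elementary form of two-scale convergence [1]. Let $2^Nq$ denote the path obtained by adding $N$ to every scale in $q$.

**Lemma 4.4.** *Let $h_i$ be the indicators of finitely many disjoint bounded boxes, and let $g_i$ be bounded periodic functions. For arbitrary shifts $s_{i,N}$, put $f_N(x)=\sum_ig_i(2^Nx_1+s_{i,N})h_i(x)$. Then, for fixed paths $q$ and $p$,*
$$S[2^Nq,p]f_N\longrightarrow S[p]\Big(\sum_i\bar Sg_i(q)\,h_i\Big)\quad\text{in }L^2 .$$

*Proof.* Moving $h_i$ outside a convolution with $\psi_{j+N,g}$ makes an $L^2$ error of at most
$$\|g_i\|_\infty\int|\psi_{j+N,g}(z)|\,\|h_i(\cdot-z)-h_i\|\,dz\longrightarrow0 .$$
The activation acts separately on the disjoint boxes. By induction on $|q|$,
$$U[2^Nq]f_N-\sum_i(U[q]g_i)(2^Nx_1+s_{i,N})\,h_i\longrightarrow0\quad\text{in }L^2 .$$
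The last sum is bounded, has fixed compact support, and converges weakly to $\sum_i\bar Sg_i(q)h_i$. Its Fourier transform thus converges pointwise and boundedly. Hence its convolution with a fixed filter converges in $L^2$. The first operation in $S[p]$ is such a convolution, and the remaining operations are continuous. ∎

### 4.3. Proof of the lower bound

Fix $n=B^r$, and take the data of Theorem 3.1. Immediately before each marked digit, insert a *guard* digit, on which $F$ has the factor $\delta_0$ and the sign is $+$. The guards will prevent the slopes of the deformation from accumulating. Keep the names $F$ and $D$ for the enlarged system.

For sufficiently small $\theta$, all $F_k^\theta$ are nonnegative, and
$$\big\|\mathbf 1_{\{|\ell|\le(K+1)n\}}(F_D^\theta-F_D)\big\|\ge cn|\theta| . \tag{4.4}$$
Fix a small $\varepsilon>0$, and define the small angle $\theta$ by $\cos^2(\pi/4+\theta)=(1+\varepsilon)/2$. Then $|\theta|\ge\varepsilon/2$.

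**The signal and the deformation.** Choose integers $N_1>\dots>N_D\ge0$. Let $y_k(x_1)=\lfloor2^{N_k+1}x_1\rfloor\bmod2$, and define
$$f(x)=2^{D/2}F\big(y_1(x_1),\dots,y_D(x_1)\big)\,\mathbf 1_{[0,1]^d}(x).$$
Then $\|f\|=1$. For marked $k$, put $s_k=(-1)^{y_k}\mathbf 1_{\{y_{k+1}=0\}}$.

Define $\zeta:\mathbb R\to\mathbb R$ by $\zeta(0)=0$ and the following rule. If all guards are $0$, then $\zeta'=1$. Otherwise $\zeta'=1+2\varepsilon s_k$, where $k$ is the coarsest marked digit whose guard is $1$.

Condition on $y_{j+1},\dots,y_D$, and suppose that all guards among them are $0$. Each $s_k$ with $k\le j$ has mean zero given the other digits. Therefore the conditional mean of $\zeta'$ is
$$1+\varepsilon s_{j+1}\ \text{ if digit $j$ is a guard},\qquad 1\ \text{ otherwise.} \tag{4.5}$$
In particular, $\zeta$ fixes the integers. The deformation $\tau(x)=(x_1-\zeta^{-1}(x_1))e_1$ satisfies $\|\tau\|_{\rm Lip}\le8\varepsilon$.

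Let $I$ be a dyadic interval of length $2^{-N_{k+1}-1}$ on which the guards coarser than $k$ are $0$. For $k=D$, take $I=[0,1]$. On $\zeta(I)$, the function $y_k\circ\zeta^{-1}$ has period $2^{-N_k}t$, and it equals $0$ on a fraction $\beta$ of each period. By (4.5), the values are as follows.

| digit $k$ | $t$ | $\beta$ |
|---|---|---|
| marked | $1$ | $\frac12(1+\varepsilon\mathbf 1_{\{y_{k+1}=0\}})$ |
| guard | $1+\varepsilon s_{k+1}$ | $1/(2t)$ |
| other | $1$ | $\frac12$ |

The intervals $\zeta(I)$ do not depend on $N_1,\dots,N_k$. Where some guard equals $1$, the signal vanishes.

**The limit network.** Apply Lemma 4.4 with $N_1\to\infty$, then $N_2\to\infty$, and so on. For each tuple of paths $\mathbf q=(q_1,\dots,q_D)$, this gives
$$\lim_{N_D\to\infty}\cdots\lim_{N_1\to\infty}S[2^{N_1}q_1,\dots,2^{N_D}q_D]L_\tau f=\Phi_D^\varepsilon(\mathbf q)\ \phi*\mathbf 1_{[0,1]^d}. \tag{4.6}$$

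We compute the coefficients. After $k$ limits, the input to the remaining path is a function of the deformed digits $x=(y_{k+1},\dots,y_D)$. Let $\Phi_k^\varepsilon(q_1,\dots,q_k;x)$ be its value, multiplied by the square root of the measure of the set where these digits equal $x$. Since $\zeta'=1$ wherever $f\ne0$, we have $\Phi_0^\varepsilon=F$.

A periodic function with values $c_0,c_1$ on fractions $\beta,1-\beta$ equals its mean plus $\sqrt{\beta(1-\beta)}(c_0-c_1)w_{t,\beta}$. Also, $-w_{t,\beta}$ is a translate of $w_{t,1-\beta}$. Write $\beta=\cos^2\vartheta$ and $a_i=\Phi_{k-1}^\varepsilon(\mathbf q';ix)$. Homogeneity of $\rho$ gives
$$\Phi_k^\varepsilon(\mathbf q',\emptyset;x)=a_0\cos\vartheta+a_1\sin\vartheta,\qquad \Phi_k^\varepsilon(\mathbf q',q;x)=|a_0\sin\vartheta-a_1\cos\vartheta|\;b'(q)\quad(q\ne\emptyset), \tag{4.7}$$
where $b'$ is $b_{t,\beta}$ or $b_{t,1-\beta}$. Thus each $\Phi_k^\varepsilon$ is a nonnegative unit vector.

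**Comparison with the binary model.** Let $\ell(\mathbf q)$ record which $q_i$ are nonempty, and set
$$\Psi_k^\varepsilon(\mathbf q;x)=F_k^\theta(\ell(\mathbf q),x)\prod_{i:\,q_i\ne\emptyset}b(q_i).$$
These are also nonnegative unit vectors. Fix $\mathbf q'$ and $x$. Let $a,a'\in[0,\infty)^2$ be the corresponding entries of $\Phi^\varepsilon_{k-1}$ and $\Psi^\varepsilon_{k-1}$. Let $O'$ be the $2\times2$ matrix of step $k$ in (3.1), and let $O$ be the matrix with the same sign and the angle of (4.7).

The contribution of $(\mathbf q',x)$ to $\langle\Phi_k^\varepsilon,\Psi_k^\varepsilon\rangle$ is
$$(Oa)_0(O'a')_0+\langle b',b\rangle\,|(Oa)_1|\,(O'a')_1\ \ge\ \langle b',b\rangle\,\langle Oa,O'a'\rangle .$$
The inequality uses $O'a'\ge0$. There are three cases.

- At an ordinary digit, $O=O'$ and $b'=b$.
- At a marked digit, $O=O'$, and $\langle b',b\rangle\ge1-C\varepsilon^2$ by Lemma 4.3.
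- At a guard, the same bound holds for $\langle b',b\rangle$. Both $a$ and $a'$ are multiples of $\delta_0$, so $\langle Oa,O'a'\rangle=\cos(\vartheta-\pi/4)\langle a,a'\rangle\ge(1-C\varepsilon^2)\langle a,a'\rangle$.

Only $2n$ digits cause a loss. Therefore $\langle\Phi_D^\varepsilon,\Psi_D^\varepsilon\rangle\ge(1-C\varepsilon^2)^{2n}$, and
$$\|\Phi_D^\varepsilon-\Psi_D^\varepsilon\|\le C\sqrt n\,\varepsilon . \tag{4.8}$$
For the undeformed signal, the same computation gives $\Phi_D^0=\Psi_D^0$.

**Truncation at depth $m$.** Suppose that $m\ge2\bar m(K+1)n$. A sum of at most $(K+1)n$ path lengths, with paths drawn independently from $b^2$, is at most $m$ with probability at least $\frac12$. Hence (4.4) and (4.8) imply
$$\Big(\sum_{|q_1|+\dots+|q_D|\le m}|\Phi_D^\varepsilon(\mathbf q)-\Phi_D^0(\mathbf q)|^2\Big)^{1/2}\ge cn\varepsilon-C\sqrt n\,\varepsilon . \tag{4.9}$$

Take any finite set of tuples in this sum. When the $N_k$ are large and far apart, they give distinct paths of length at most $m$, with positive scales. The norm of $S_mL_\tau f-S_mf$ restricted to these paths is at most $8\varepsilon\mathcal L_m$.

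Pass to the limit (4.6), and then exhaust the sum in (4.9). Since $\phi*\mathbf 1_{[0,1]^d}\ne0$, we obtain
$$\mathcal L_m\ge cn-C\sqrt n .$$
For large $m$, take the largest $n=B^r$ with $2\bar m(K+1)n\le m$. This gives $\mathcal L_m\ge c(m+1)$. For the remaining values of $m$, use $\mathcal L_m\ge\mathcal L_0>0$, which follows by taking $\tau$ constant. Together with (2.2), this proves Theorem 2.1. ∎

## 5. Applications

### 5.1. The Lipschitz endpoint revisited

If (1.2) held, $\mathcal L_m$ would be bounded. So (1.2) fails for every filter bank considered here, in every dimension. It becomes true when $\|f\|$ is replaced by Mallat's mixed norm $\sum_k\|U_kf\|$.

For signals of bandwidth $R$, Nicola and Trapasso assume that this mixed norm is at most $C\log^\beta(e+R)\|f\|$. They deduce Lipschitz stability with a loss $(1+R)^\varepsilon$ [13, Theorem 1.3]. Under the same assumption, (2.2) reduces the loss to $\log^\beta(e+R)$.

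### 5.2. Which layer weights control deformations

One might hope to improve (2.2) by discounting deep layers. The exact order of $\mathcal L_m$ decides when this is possible.

**Corollary 5.1.** *Let $w_k\ge0$. There is a constant $C$ such that*
$$\|S_mL_\tau f-S_mf\|\le C\|\tau\|_{\rm Lip}\sum_{k\le m}w_k\|U_kf\|$$
*for all $m$, all $f\in L^2$ and all bounded $\tau$ with $\|\nabla\tau\|_\infty\le\frac12$, if and only if*
$$\inf_{m\ge0}\ \frac1{m+1}\sum_{k\le m}w_k>0 .$$

*Proof.* The estimate implies $\mathcal L_m\le C\sum_{k\le m}w_k$, so the condition is necessary by Theorem 2.1. Conversely, let the infimum be $c_1>0$. Since $\|U_kf\|$ is nonincreasing, summation by parts gives $\sum_{k\le m}w_k\|U_kf\|\ge c_1\sum_{k\le m}\|U_kf\|$. Now apply (2.2). ∎

In particular, no weights that tend to zero, however slowly, give a valid stability estimate.
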